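# A short proof of the oracle inequality for the principal varying coefficient estimator

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give an elementary proof of the risk bound of Zhao, Zhang, Wang, Li and Lian for the global minimizer of the rank-constrained, SCAD-penalized spline criterion in high-dimensional varying coefficient models. The rank constraint is handled by Jensen's inequality on a convex body, and the penalty by rescaling the columns of the error matrix. No covering numbers, chaining or auxiliary thresholding problems are needed. The argument has explicit constants and also gives the bound for the unpenalized estimator.

**KEYWORDS**

B-splines; nonconvex penalty; oracle inequality; reduced rank; sub-Gaussian errors

## 1. Introduction

In a varying coefficient model (VCM), the regression coefficients are functions of an observed index variable. The model goes back to [1,2] and takes the form

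$$Y_i=\mathbf g^{\mathrm T}(T_i)\mathbf X_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with predictors $\mathbf X_i\in\mathbb R^p$, index $T_i\in[0,1]$ and unknown functions $\mathbf g=(g_1,\dots,g_p)^{\mathrm T}$. The principal VCM of [3] supposes that all the $g_j$ lie in the span of $r$ functions. After expansion in $K$ splines, this is a rank constraint on a $K\times p$ matrix.

Zhao et al. [4] combined this constraint with the SCAD penalty of [5]. Their main result, Theorem 3.2, bounds the prediction risk of the global minimizer by approximation errors plus a multiple of $r(K+s-r)+s\log p$, where $s$ is the number of predictors used by an arbitrary feasible competitor. In multi-response linear regression, Bunea et al. [6] had treated the rank-constrained group lasso, with a bound containing the larger term $rs\log p$. She [7] reduced that term to $s(r+\log p)$ and allowed nonconvex penalties.

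The proof in [4] builds on [7,8], and we know of no other proof of the theorem. It has two substantial parts. The noise on a fixed set of predictors is controlled by Szarek's entropy estimate for the Grassmann manifold [9] and Dudley's entropy integral. This produces a cost for every nonzero column, which SCAD does not pay when the column is small. The second part therefore introduces an auxiliary problem with the hard-thresholding penalty, shows through a surrogate function that it has a minimizer without small nonzero columns, and then compares the two penalties.

We replace both parts. For the first, the maximum of a bilinear form over a product of two balls is four times its average over a suitable half-size copy of that product, so Jensen's inequality bounds its exponential moment (Lemma A.1). For the second, rescaling columns cannot increase rank. This reduces the noise to one number per column, and truncating those numbers bounds it by a group lasso norm plus a Euclidean norm (Lemma A.2). The penalty then enters through one scalar inequality.

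Several ingredients have precedents. The averaging step is a bare form of the PAC-Bayesian method of Catoni and co-authors. In particular, Zhivotovskiy [10, proof of Proposition 2] averages a bilinear form over products of balls; see [11] for related bounds on random tensors. Up to constants, Lemma A.1 could also be derived from the covering bound of Candès and Plan [12]. Bounding the noise by an $\ell_1$-type norm together with a Euclidean one is central to [13, Theorem 4.1], where there is no rank constraint. Comparing SCAD with the lasso penalty up to a quadratic term is an idea used in [14]. Our contribution is the column-rescaling step and the short proof obtained by combining it with these ideas.

Section 2 fixes the notation and states the unpenalized bound. Section 3 treats the penalized estimator, and Section 4 concludes. The theorems are numbered as in [4]. Their proofs are in the Appendix and use no result from the works cited above.

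## 2. Principal varying coefficient models in high dimensions

Let $\mathbf B=(B_1,\dots,B_K)^{\mathrm T}$ be a B-spline basis. Write $\mathbf Z_j$ for the $n\times K$ matrix with rows $X_{ij}\mathbf B^{\mathrm T}(T_i)$, and put $\mathbf Z=(\mathbf Z_1,\dots,\mathbf Z_p)$ and $\mathbf Z_J=(\mathbf Z_j)_{j\in J}$. A $K\times p$ matrix $\boldsymbol\Theta$ with columns $\boldsymbol\theta_j$ is identified with $\boldsymbol\theta=\mathrm{vec}(\boldsymbol\Theta)$, and likewise $\boldsymbol\Delta$ with $\boldsymbol\delta$. The number of nonzero columns is $s(\boldsymbol\theta)$, and $\|\cdot\|$ is the Euclidean norm.

If $\boldsymbol\theta_0$ contains the coefficients of any spline approximation to $\mathbf g$, then (1) reads

$$\mathbf Y=\mathbf Z\boldsymbol\theta_0+\mathbf R+\mathbf e,$$

where $\mathbf e=(\epsilon_1,\dots,\epsilon_n)^{\mathrm T}$ and $R_i=\mathbf X_i^{\mathrm T}\{\mathbf g(T_i)-\boldsymbol\Theta_0^{\mathrm T}\mathbf B(T_i)\}$. We do not require $\boldsymbol\Theta_0$ to be sparse or of low rank. The approximation error of a competitor $\boldsymbol\theta$ is

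$$D(\boldsymbol\theta)=\|\mathbf Z(\boldsymbol\theta-\boldsymbol\theta_0)\|^2+\|\mathbf R\|^2.$$

Since ranks cannot exceed $K$ and the case $r=0$ is trivial, we take $1\le r\le K$. The unpenalized estimator solves

$$\min_{\mathrm{rank}(\boldsymbol\Theta)\le r}\|\mathbf Y-\mathbf Z\boldsymbol\theta\|^2.\tag{2}$$

In the non-asymptotic results, probabilities and expectations are conditional on the design $(\mathbf X_i,T_i)_{i\le n}$. Integrating over the designs that satisfy the assumptions gives the versions with $E[D(\boldsymbol\theta)]$ on the right. We keep the labels of [4] for the assumptions. Their condition (A1), on the density of $T$, is not needed.

**(A2)** The eigenvalues of $\mathbf Z^{\mathrm T}\mathbf Z/n$ lie in $[\kappa_-,\kappa_+]$, where $\kappa_->0$.

**(A3)** For some $\sigma>0$ and all $\mathbf u\in\mathbb R^n$, $E\exp\langle\mathbf e,\mathbf u\rangle\le\exp(\sigma^2\|\mathbf u\|^2/2)$.

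Condition (A3) is the form in which sub-Gaussianity is used in the proofs of [4]. It holds for independent observations with $E[\exp(t\epsilon_i)\mid\mathbf X_i,T_i]\le\exp(\sigma^2t^2/2)$ for all real $t$. Throughout, $\rho=\kappa_+/\kappa_-$. Under (A2), we may take $\rho$ to be the condition number of $\mathbf Z^{\mathrm T}\mathbf Z$.

**Theorem 2.1:** *Assume* (A2) *and* (A3), *and let $\widehat{\boldsymbol\theta}$ solve* (2). *If $\mathrm{rank}(\boldsymbol\Theta)\le r$ and $t>0$, then with probability at least $1-\exp(-t)$,*

$$\|\mathbf Z(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\|^2\le34D(\boldsymbol\theta)+1024\sigma^2\rho\{3r(K+p-r)+t\}.$$

*The expectation of the left side is at most the right side evaluated at $t=0$.*

## 3. Variable selection with the SCAD penalty

For $a>2$, the SCAD penalty is

$$p_\lambda(x)=\int_0^x\min\Big\{\lambda,\frac{(a\lambda-u)_+}{a-1}\Big\}\,\mathrm du,\qquad x\ge0.$$

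It equals $\lambda x$ on $[0,\lambda]$, and its derivative lies in $[0,\lambda]$. Consequently

$$p_\lambda(0)=0,\qquad p_\lambda(x)\ge(\lambda x-x^2)_+,\qquad|p_\lambda(x)-p_\lambda(y)|\le\lambda|x-y|.\tag{3}$$

The penalized criterion is

$$Q(\boldsymbol\theta)=\|\mathbf Y-\mathbf Z\boldsymbol\theta\|^2+n\sum_{j=1}^pp_\lambda(\|\boldsymbol\theta_j\|).$$

For completeness we first record the local oracle property. It plays no part in the main theorem, and our proof of it only condenses the one in [4]. Let $\widehat{\boldsymbol\theta}^o$ solve (2) under the additional restriction $\boldsymbol\theta_j=\mathbf 0$ for $j>s$.

**Theorem 3.1:** *Suppose that $2\max_j\|\mathbf Z_j^{\mathrm T}(\mathbf Y-\mathbf Z\widehat{\boldsymbol\theta}^o)\|<n\lambda$ and $\min_{j\le s}\|\widehat{\boldsymbol\theta}^o_j\|>a\lambda$. Then $\widehat{\boldsymbol\theta}^o$ is a local minimizer of $Q$ subject to $\mathrm{rank}(\boldsymbol\Theta)\le r$. In particular, if these inequalities hold with probability tending to one, so does the conclusion.*

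The main theorem concerns the global solution of

$$\min_{\mathrm{rank}(\boldsymbol\Theta)\le r,\ s(\boldsymbol\theta)\le s_{\max}}Q(\boldsymbol\theta).\tag{4}$$

As in [4], condition (A2) is now replaced by a sparse eigenvalue condition.

**(A2′)** For every $J$ with $1\le|J|\le2s_{\max}$, the eigenvalues of $\mathbf Z_J^{\mathrm T}\mathbf Z_J/n$ lie in $[\kappa_-,\kappa_+]$, where $\kappa_->0$.

**Theorem 3.2:** *Assume* (A2′) *and* (A3). *Put $\eta=\min(1,\kappa_-/4)$ and*

$$\lambda=A\sqrt{(r+\log p)/n},\qquad A\ge28\sigma\sqrt{\kappa_+}/\eta.$$

*Let $\widehat{\boldsymbol\theta}$ solve* (4). *For every $\boldsymbol\theta$ with $\mathrm{rank}(\boldsymbol\Theta)\le r$ and $s(\boldsymbol\theta)\le s_{\max}$,*

$$E\|\mathbf Z(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\|^2\le66D(\boldsymbol\theta)+2048\sigma^2\rho\{2r(K-r)+1\}+\frac{4A^2}{\eta}s(\boldsymbol\theta)(r+\log p).\tag{5}$$

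*Hence, unless both $r=K$ and $\boldsymbol\theta=\mathbf 0$,*

$$E\|\mathbf Z(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\|^2\le C\big\{\|\mathbf Z(\boldsymbol\theta-\boldsymbol\theta_0)\|^2+\|\mathbf R\|^2+r(K+s(\boldsymbol\theta)-r)+s(\boldsymbol\theta)\log p\big\},\tag{6}$$

*where $C$ depends only on $\sigma,\kappa_-,\kappa_+$ and $A$. Moreover, for $t>0$, with probability at least $1-\exp(-t)$ the loss $\|\mathbf Z(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\|^2$ is at most the right side of* (5) *plus $2048\sigma^2\rho t$.*

**Remark 3.1:** Inequality (6) is the conclusion of [4, Theorem 3.2]. The exceptional case is not mentioned there, but (6) can fail in that case. Take $r=K$, $s_{\max}\ge1$, $\mathbf g=\mathbf 0$, $\boldsymbol\theta_0=\boldsymbol\theta=\mathbf 0$ and Gaussian errors, so that the right side of (6) vanishes. With positive probability $2\|\mathbf Z_1^{\mathrm T}\mathbf e\|>n\lambda$, and then $\mathbf 0$ does not solve (4). By (A2′) the risk is positive. An additive constant, as in (5) and in [7, Theorem 1], is therefore necessary.

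**Remark 3.2:** The proof of Theorem 3.2 uses only the properties (3) of the penalty. It applies unchanged to the group lasso and to the minimax concave penalty [15] with concavity parameter $\gamma\ge1$.

## 4. Conclusion

The risk bounds of [4] follow from two properties of low-rank matrices: they are products of two small factors, and their rank does not grow when their columns are rescaled. Beyond these, the proof needs only the inequalities of Jensen and Cauchy–Schwarz and a sum over supports. We have not optimized the constants. The estimator is that of [4], including the constraint $s(\boldsymbol\theta)\le s_{\max}$, and we do not address their question of whether this constraint can be removed.

## Appendix

Put $v=8\sigma\sqrt{n\kappa_+}$. For $J\subset\{1,\dots,p\}$, define

$$M_J=\max\big\{\langle\mathbf e,\mathbf Z\boldsymbol\delta\rangle/v:\ \mathrm{rank}(\boldsymbol\Delta)\le2r,\ \|\boldsymbol\delta\|\le1,\ \boldsymbol\delta_j=\mathbf 0\text{ for }j\notin J\big\}.$$

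In particular, $M_\emptyset=0$.

**Lemma A.1:** *Assume* (A3). *If $J\ne\emptyset$ and $\|\mathbf Z_J\|_{op}^2\le n\kappa_+$, then*

$$E\exp(M_J^2)\le\exp\{2r(K-r)+3r|J|\}.$$

**Proof of Lemma A.1:** Let $m=|J|$ and $q=\min(2r,m)$. The convex body

$$\mathcal C=\{\mathbf U\in\mathbb R^{K\times q}:\|\mathbf U\|_{op}\le1\}\times\{\mathbf V\in\mathbb R^{q\times m}:\|\mathbf V\|_F\le1\}$$

has dimension

$$d=q(K-r)+qr+qm\le2r(K-r)+3rm.$$

By the singular value decomposition, the products $\mathbf{UV}$ with $(\mathbf U,\mathbf V)\in\mathcal C$ are exactly the $K\times m$ matrices of rank at most $2r$ and Frobenius norm at most one. Thus $M_J$ is the maximum over $\mathcal C$ of the bilinear form

$$f(\mathbf U,\mathbf V)=\langle\mathbf e,\mathbf Z_J\mathrm{vec}(\mathbf{UV})\rangle/v.$$

Fix $\mathbf e$ and a maximizer $(\mathbf U_*,\mathbf V_*)$. The set $\mathcal C_*=\frac12(\mathbf U_*,\mathbf V_*)+\frac12\mathcal C$ lies in $\mathcal C$ and has $2^{-d}$ times its volume. Under the uniform distribution on $\mathcal C_*$, the two factors are independent with means $\mathbf U_*/2$ and $\mathbf V_*/2$, so $f$ has mean $M_J/4$. Jensen's inequality gives

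$$\exp(M_J^2)\le\frac1{\mathrm{vol}(\mathcal C_*)}\int_{\mathcal C_*}\exp(16f^2)\le\frac{2^d}{\mathrm{vol}(\mathcal C)}\int_{\mathcal C}\exp(16f^2).$$

The last domain of integration does not depend on $\mathbf e$. At each of its points, (A3) gives $E\exp(tf)\le\exp(t^2/128)$ for all real $t$. With an independent $\xi\sim N(0,1)$, it follows that

$$E\exp(16f^2)=E\exp(\sqrt{32}\,\xi f)\le E\exp(\xi^2/4)=\sqrt2.$$

By Fubini's theorem, $E\exp(M_J^2)\le2^{d+1/2}$. This is at most $\exp(d)$ because $d\ge2$. ∎

**Lemma A.2:** *Assume* (A2′) *and* (A3), *and let $L=3r+\log p$. There is a random variable $W\ge0$ with $E\exp(W)\le\exp\{2r(K-r)+1\}$ such that*

$$\langle\mathbf e,\mathbf Z\boldsymbol\delta\rangle/v\le\sqrt L\sum_j\|\boldsymbol\delta_j\|+\sqrt W\,\|\boldsymbol\delta\|$$

*for all $\boldsymbol\delta$ with $\mathrm{rank}(\boldsymbol\Delta)\le2r$ and $s(\boldsymbol\delta)\le2s_{\max}$.*

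**Proof of Lemma A.2:** Take $W=\max_{|J|\le2s_{\max}}(M_J^2-L|J|)$, which is nonnegative because $J=\emptyset$ is allowed. By Lemma A.1,

$$E\exp(W)\le\exp\{2r(K-r)\}\sum_{J\subset\{1,\dots,p\}}p^{-|J|},$$

and the sum equals $(1+1/p)^p\le\exp(1)$.

Given $\boldsymbol\delta$, let $\mathbf u_j=\boldsymbol\delta_j/\|\boldsymbol\delta_j\|$, with $\mathbf u_j=\mathbf 0$ when $\boldsymbol\delta_j=\mathbf 0$. Put

$$c_j=\langle\mathbf e,\mathbf Z_j\mathbf u_j\rangle/v,\qquad J=\{j:c_j>\sqrt L\},$$

so that $|J|\le2s_{\max}$. Consider the matrix with columns $c_j\mathbf u_j$ for $j\in J$ and zero columns elsewhere. It is obtained by rescaling the columns of $\boldsymbol\Delta$, so its rank is at most $2r$. Applying the definition of $M_J$ to it gives $\sum_{j\in J}c_j^2\le M_J(\sum_{j\in J}c_j^2)^{1/2}$. Therefore

$$\sum_{j\in J}(c_j-\sqrt L)^2\le\sum_{j\in J}(c_j^2-L)\le M_J^2-L|J|\le W.$$

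Finally,

$$\langle\mathbf e,\mathbf Z\boldsymbol\delta\rangle/v=\sum_jc_j\|\boldsymbol\delta_j\|\le\sqrt L\sum_j\|\boldsymbol\delta_j\|+\sum_{j\in J}(c_j-\sqrt L)\|\boldsymbol\delta_j\|,$$

and the last sum is at most $\sqrt W\|\boldsymbol\delta\|$ by the Cauchy–Schwarz inequality. ∎

In the proofs of Theorems 2.1 and 3.2 we write

$$\boldsymbol\delta=\widehat{\boldsymbol\theta}-\boldsymbol\theta,\qquad\mathbf b=\mathbf Z(\boldsymbol\theta_0-\boldsymbol\theta)+\mathbf R.$$

Then $\mathrm{rank}(\boldsymbol\Delta)\le2r$ and $\mathbf Y-\mathbf Z\boldsymbol\theta=\mathbf e+\mathbf b$. Also

$$\|\mathbf b\|^2\le2D(\boldsymbol\theta),\qquad\|\mathbf Z(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\|^2\le2\|\mathbf Z\boldsymbol\delta\|^2+2D(\boldsymbol\theta).\tag{7}$$

For any random variable $W\ge0$, the inequalities of Jensen and Markov show that

$$E\exp(W)\le\exp(w)\quad\Longrightarrow\quad EW\le w\ \text{ and }\ P(W>w+t)\le\exp(-t).\tag{8}$$

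**Proof of Theorem 2.1:** Here take $W=M_{\{1,\dots,p\}}^2$. Optimality of $\widehat{\boldsymbol\theta}$ and the bound $n\kappa_-\|\boldsymbol\delta\|^2\le\|\mathbf Z\boldsymbol\delta\|^2$ give

$$\|\mathbf Z\boldsymbol\delta\|^2\le2\langle\mathbf b+\mathbf e,\mathbf Z\boldsymbol\delta\rangle\le\big(2\|\mathbf b\|+16\sigma\sqrt{\rho W}\big)\|\mathbf Z\boldsymbol\delta\|.$$

By (7), the loss is at most $34D(\boldsymbol\theta)+1024\sigma^2\rho W$. Lemma A.1 lets us apply (8) with $w=3r(K+p-r)$. ∎

**Proof of Theorem 3.1:** Let $\mathrm{rank}(\boldsymbol\Theta)\le r$, and obtain $\boldsymbol\theta'$ from $\boldsymbol\theta$ by setting the columns $j>s$ to zero. This does not increase the rank. If $\boldsymbol\theta$ is close enough to $\widehat{\boldsymbol\theta}^o$, then $\|\boldsymbol\theta_j\|>a\lambda$ for $j\le s$, while $\|\boldsymbol\theta_j\|\le\lambda$ and $2\|\mathbf Z_j^{\mathrm T}(\mathbf Y-\mathbf Z\boldsymbol\theta')\|\le n\lambda$ for $j>s$. Convexity of the squared norm and optimality of $\widehat{\boldsymbol\theta}^o$ give

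$$\|\mathbf Y-\mathbf Z\boldsymbol\theta\|^2+n\lambda\sum_{j>s}\|\boldsymbol\theta_j\|\ge\|\mathbf Y-\mathbf Z\boldsymbol\theta'\|^2\ge\|\mathbf Y-\mathbf Z\widehat{\boldsymbol\theta}^o\|^2.$$

The second term on the left is exactly the penalty at $\boldsymbol\theta$ minus the penalty at $\widehat{\boldsymbol\theta}^o$. Hence $Q(\boldsymbol\theta)\ge Q(\widehat{\boldsymbol\theta}^o)$. ∎

**Proof of Theorem 3.2:** Since $s(\boldsymbol\delta)\le2s_{\max}$, Lemma A.2 applies to $\boldsymbol\delta$. The choice of $\lambda$ ensures $2v\sqrt L\le n\eta\lambda$, because $16\sqrt3<28$. Expanding $Q(\widehat{\boldsymbol\theta})\le Q(\boldsymbol\theta)$ and using the lemma, we obtain

$$\|\mathbf Z\boldsymbol\delta\|^2\le2\langle\mathbf b,\mathbf Z\boldsymbol\delta\rangle+2v\sqrt W\|\boldsymbol\delta\|+n\sum_j\big\{\eta\lambda\|\boldsymbol\delta_j\|+p_\lambda(\|\boldsymbol\theta_j\|)-p_\lambda(\|\widehat{\boldsymbol\theta}_j\|)\big\}.$$

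We bound the $j$th summand using (3) and $\eta\le1$. Write $x=\|\boldsymbol\delta_j\|$.

- If $\boldsymbol\theta_j=\mathbf 0$, the summand equals $\eta\lambda x-p_\lambda(x)\le\eta\{\lambda x-p_\lambda(x)\}\le\eta x^2$.
- If $\boldsymbol\theta_j\ne\mathbf 0$, it is at most $2\lambda x\le\eta x^2+\lambda^2/\eta$.

By (A2′), $n\kappa_-\|\boldsymbol\delta\|^2\le\|\mathbf Z\boldsymbol\delta\|^2$. As $\eta\le\kappa_-/4$, it follows that

$$\|\mathbf Z\boldsymbol\delta\|^2\le\big(2\|\mathbf b\|+16\sigma\sqrt{\rho W}\big)\|\mathbf Z\boldsymbol\delta\|+\tfrac14\|\mathbf Z\boldsymbol\delta\|^2+n\lambda^2s(\boldsymbol\theta)/\eta.$$

The first term on the right is at most $8\|\mathbf b\|^2+512\sigma^2\rho W+\frac14\|\mathbf Z\boldsymbol\delta\|^2$. Rearranging and applying (7) gives

$$\|\mathbf Z(\widehat{\boldsymbol\theta}-\boldsymbol\theta_0)\|^2\le66D(\boldsymbol\theta)+2048\sigma^2\rho W+4n\lambda^2s(\boldsymbol\theta)/\eta.$$

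Now (8), with $w=2r(K-r)+1$, yields (5) and the probability bound. Unless $r=K$ and $\boldsymbol\theta=\mathbf 0$, we have $r(K+s(\boldsymbol\theta)-r)\ge1$, so the additive constant in (5) is absorbed and (6) follows. ∎
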